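# A Corner Barrier for Entropic Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peyré's entropic JKO scheme computes Wasserstein gradient flows on non-convex rooms and triangulated surfaces by repeated applications of a heat kernel. We show that the corners of such domains limit its accuracy, even when space is continuous, the heat kernel is exact and each step is solved exactly. Let $\tau$ be the time step and $\gamma\in[0,\tau]$ the regularization. On a polygon whose largest angle $\omega$ exceeds $3\pi/2$, the Wasserstein error for the heat equation, from generic regular positive data, is of exact order $\tau^{\nu}+\gamma/\tau$ with $\nu=2\pi/(2\omega-\pi)<1$. This includes the classical JKO scheme, whose order on a slit domain is thus $2/3$. For $\omega\le3\pi/2$ the error is $O(\tau|\log\tau|+\gamma/\tau)$. The same results hold on closed polyhedral surfaces, where the order can be arbitrarily close to zero. Above the angle threshold, the lower bound also holds for an explicit congested crowd motion with smooth potential and smooth density.

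## 1. Introduction

### 1.1. Gradient Flows on Non-convex Domains

**Entropic time stepping.** The JKO scheme [12] is the implicit Euler method for the Wasserstein distance. Peyré [17] made its steps cheap by adding an entropic penalty. Following [19], he used a heat kernel in place of the Gibbs kernel, which gives access to complicated geometries. His experiments include crowds moving around walls and flows on triangulated surfaces. This article asks how accurate the method can be on such domains once the regularization is tuned as well as possible.

**The role of corners.** The following heuristic explains the answer. Near a re-entrant corner of angle $\omega$, the velocity of the flow has size $r^{\beta-1}$, where $r$ is the distance to the corner and $\beta=\pi/\omega$. One step moves mass by $\tau r^{\beta-1}$, which exceeds $r$ inside a core of radius $h=\tau^{1/(2-\beta)}$. There, transport along geodesics cannot follow the flow. The core carries a fraction $h^{2\beta}$ of the dissipation, and $h^{2\beta}\gg\tau$ exactly when $\omega>3\pi/2$.

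### 1.2. Previous Works

**Error estimates.** For energies that are semiconvex along generalized geodesics, and data of finite slope, the JKO scheme has error $O(\tau)$ [1, Chapter 4]. On convex domains this covers the heat equation, and the crowd model of [15] with a smooth potential.

**Entropic flows.** The continuous limit was left open in [17]. In Euclidean settings, convergence was proved in [6] when $\gamma|\log\gamma|=O(\tau^2)$, and in [4] when $\gamma/\tau\to0$. The latter work also identifies the extra diffusion created by a positive ratio $\gamma/\tau$. Baradat and Cherf [3] obtained the rate $\sqrt\tau+\sqrt{\gamma/\tau}$ in $\mathbb R^d$, under convexity assumptions and for data of finite energy and entropy.

**Non-convex domains.** On such domains the entropy is not geodesically semiconvex, so these error estimates do not apply. The gradient flow structure of the heat equation without semiconvexity is studied in [2, 14, 7]. We know of no earlier rate, upper or lower, for JKO schemes near a re-entrant corner.

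**Borrowed techniques.** Corner singularities are classical [11], and so is the pollution that they cause in finite element methods [20]. That effect comes from the spatial mesh: the $L^2$ implicit Euler method is of first order on every domain for regular data. From this literature we take the Aubin–Nitsche duality argument, and the idea of bounding a weak error from below by a squared energy error. We also use the fluid description of Schrödinger bridges [13, 9, 4] and a modulated energy in the spirit of [5].

### 1.3. Contributions

Theorem 2.1 treats the heat equation with regular positive data and $0\le\gamma\le\tau$. It gives the following errors, where the two-sided bounds require that the solution excite the corner singularity, a generic condition.

| Domain | Wasserstein error |
|---|---|
| Polygon, largest angle $\omega\le3\pi/2$ | $\lesssim\tau\lvert\log\tau\rvert+\gamma/\tau$ |
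| Polygon, largest angle $\omega>3\pi/2$ | $\asymp\tau^{2\pi/(2\omega-\pi)}+\gamma/\tau$ |
| Polyhedral surface, largest cone angle $\Theta>3\pi$ | $\asymp\tau^{2\pi/(\Theta-\pi)}+\gamma/\tau$ |

Theorem 2.2 gives the same lower bounds for an explicit crowd motion. Both theorems rest on Proposition 3.2, which shows that the dual potential of a step cannot stay close to the corner singularity.

### 1.4. Notations

Let $M$ be a closed connected polyhedral surface. It is flat except at finitely many vertices $x_j$, with cone angles $\Theta_j$. We write $\Theta=\max_j\Theta_j$, and $r$ for the distance to the vertices. After a dilation, the balls of radius $8$ around the vertices are disjoint cones. Polygons are reduced to this case in Section 2.3. We set
$$\beta=\min\Big(\frac{2\pi}\Theta,\frac23\Big),\qquad \nu=\frac{2\beta}{2-\beta},\qquad h=\tau^{\frac1{2-\beta}},\qquad \varepsilon=\frac\gamma\tau\le1 .$$
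Thus $h^{2\beta}=\tau^\nu$ and $\tau h^\beta=h^2$. If $\Theta>3\pi$ then $\nu=2\pi/(\Theta-\pi)<1$, and otherwise $\nu=1$. We put
$$\eta=\tau^\nu+\varepsilon\quad\text{if }\nu<1,\qquad \eta=\tau|\log\tau|+\varepsilon\quad\text{if }\nu=1 .$$

The Laplacian $\Delta$ is defined by the Dirichlet form on $H^1(M)$, and $\xi_t$ denotes both $e^{t\Delta}$ and its kernel. The space $\mathcal S$ is the common domain of all powers of $\Delta$. Its subspace $\mathcal D$ consists of the smooth functions that are constant near each vertex. We write $\|\cdot\|$ for the $L^2$ norm, $\|e\|_{-1}=\sup_{\|\nabla\phi\|\le1}\int e\phi$, and $E(p)=\int p\log p$. All densities in a flow have the same mass, which need not be $1$.

Constants $c,C>0$ may depend on $M$, the data and the final time $T$, but not on $\tau,\gamma$ or the step index. The step $\tau$ is always small enough, and $o(\cdot)$ refers to $\tau\to0$, uniformly in $\gamma\le\tau$.

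## 2. Entropic JKO Flows on Polyhedral Domains

### 2.1. JKO Stepping

For $\gamma>0$ let
$$W_\gamma(p,q)=4\gamma\min_{\pi\in\Pi(p,q)}\int_{M\times M}\pi\log\frac{\pi}{\xi_\gamma},$$
where $\Pi(p,q)$ is the set of couplings. Up to normalization, the scheme of [17] with the exact heat kernel is
$$p_n=\operatorname*{argmin}_p\;W_\gamma(p,p_{n-1})+2\tau f(p).\tag{2.1}$$
For $\gamma=0$, we let $(p_n)$ be any weak limit point of these sequences as $\gamma\to0$ with $\tau$ fixed. By Section 2.3, this is a classical JKO sequence for the geodesic Wasserstein distance $\mathsf W$.

We consider two energies. The first is $f=E$, whose flow is the heat equation. Its classical JKO sequence is unique, by strict convexity. The second is the crowd energy $f(p)=\int wp+\iota_{\{p\le1\}}$, whose flow is
$$\partial_tp=\operatorname{div}(p\nabla w)+\Delta z,\qquad 0\le p\le1,\quad z\ge0,\quad z(1-p)=0,\tag{2.2}$$
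understood weakly with pressure $z\in L^2_tH^1_x$. If $\bar p$ is the exact flow and $\bar p_n=\bar p(n\tau)$, the error is
$$\mathcal E=\max_{n\tau\le T}\mathsf W(p_n,\bar p_n).$$

### 2.2. Main Results

Suppose that $\Theta_j=\Theta>3\pi$. By Proposition A.1, each $\psi\in\mathcal S$ has a corner coefficient $\alpha_j(\psi)=\lim_{x\to x_j}r^{1-\beta}|\nabla\psi|$.

**Theorem 2.1 (heat flow).** *Let $f=E$ and $T>0$. Let $p_0\in\mathcal S$ be positive, and let $\bar p(t)=\xi_tp_0$. For all small $\tau$ and all $\gamma\in[0,\tau]$, one has $\mathcal E\le C\eta$.*

*Assume moreover that $\Theta>3\pi$, and that $\alpha_j(\bar p(t))\ne0$ for some vertex of angle $\Theta$ and some $t\in[0,T]$. Then*
$$c\,(\tau^\nu+\gamma/\tau)\le\mathcal E\le C\,(\tau^\nu+\gamma/\tau).$$

The last assumption is generic. A radial cutoff of $r^\beta\cos\beta\theta$, in polar coordinates at $x_j$, lies in $\mathcal S$ and has $\alpha_j\ne0$. Hence some eigenfunction has $\alpha_j\neq0$, and the equation $\alpha_j(\xi_Tp_0)=0$ defines a proper closed subspace of $L^2$. In particular, the assumption holds for some positive $p_0\in\mathcal D$.

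**Theorem 2.2 (crowd motion).** *Let $\Theta>3\pi$. There are $T>0$ and $w,p_0\in\mathcal D$, with $\frac12\le p_0\le1$, such that (2.2) has a unique density solution $\bar p$ on $[0,T]$, this density is smooth, and*
$$\mathcal E\ge c\,(\tau^\nu+\gamma/\tau)$$
*for all small $\tau$ and all $\gamma\in[0,\tau]$.*

### 2.3. Reductions

**Polygons.** Let $\Omega$ be a bounded connected polygon, possibly with holes or slits, with its geodesic distance and Neumann heat kernel. Gluing two copies along the boundary gives a surface $M$ with $\Theta=2\omega$. On even functions, the heat semigroup of $M$ is the Neumann semigroup of $\Omega$. The construction in Proposition 2.3 below preserves evenness, so the two schemes coincide. Wasserstein distances differ by a factor $\sqrt2$. Our examples are even when $\theta$ is measured from an edge. Both theorems therefore hold on $\Omega$.

**Distances.** For densities of equal mass with $p\le C$ and $c\le q\le C$,
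$$c\,\|p-q\|_{-1}\le\mathsf W(p,q)\le C\,\|p-q\|_{-1}.\tag{2.3}$$
Since $M$ is bi-Lipschitz to a smooth closed surface, it suffices to check this on such a surface. The upper bound is [18, Corollary 3]. The lower bound follows by integrating a test function along the displacement interpolation, as in [18, Theorem 5]. On a closed manifold this interpolation has bounded density when its endpoints do [10].

**The case $\gamma=0$.** On a compact Lipschitz Riemannian manifold, $-4\gamma\log\xi_\gamma$ converges uniformly to the squared distance [16]. It follows that $W_\gamma\to\mathsf W^2$ uniformly over uniformly bounded densities. For the lower bound, use $\pi\log\pi\ge-1/e$. For the upper bound, use the block approximation of an optimal plan [6], whose density is bounded once the partition is fixed.

The iterates are uniformly bounded by Proposition 2.3, so their limit points are JKO sequences. All our bounds are uniform in $\gamma$ and pass to the limit. From now on $\gamma>0$.

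### 2.4. Scaling Form

We need the following version of the optimality system of [17, 8].

**Proposition 2.3.** *Let $q\in H^1$ be continuous and positive, with $\int q<|M|$ in the crowd case. The step (2.1) from $q$ has a unique solution $p$. There are continuous positive $a,b\in H^1$ such that*
$$p=a\,\xi_\gamma b,\qquad q=b\,\xi_\gamma a,\qquad a=e^{-u_0/2\varepsilon}.$$
*For $f=E$, one has $u_0=\log p$ and $\min q\le p\le\max q$. For the crowd energy, $u_0=w+z$ with $z\ge0$, $p\le1$ and $z(1-p)=0$.*

*Proof.* Write $b(a)=q/\xi_\gamma a$. For $f=E$, the map $a\mapsto(\xi_\gamma b(a))^{-1/(1+2\varepsilon)}$ is a strict contraction for the uniform distance between logarithms. Its fixed point satisfies $p^{1+1/2\varepsilon}=\xi_\gamma b\le(\max q)(\max p)^{1/2\varepsilon}$, so $\max p\le\max q$. The minimum is treated in the same way.

For the crowd energy, put $a^0=e^{-w/2\varepsilon}$ and $a^{k+1}=\min(a^0,1/\xi_\gamma b(a^k))$. This sequence decreases. The oscillation of $\log a^k$ is bounded, since the kernel lies between two positive constants. If $a^{k+1}<a^0$ held everywhere, we would get
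$$|M|=\int a^{k+1}\xi_\gamma b(a^k)\le\int a^k\xi_\gamma b(a^k)=\int q,$$
which is excluded. The sequence thus converges to a positive fixed point.

In both cases let $\pi=a(x)\xi_\gamma(x,y)b(y)$. A competitor $\pi'\in\Pi(p',q)$ has cost $4\gamma\,\mathrm{KL}(\pi'|\pi)+2\tau(f(p')-\int u_0p')$ plus a constant. Both terms are minimal at $\pi'=\pi$, and the first only there. ∎

## 3. Analysis of a Single Step

### 3.1. Entropic Interpolation

Fix a step from $q=p_{n-1}$ to $p=p_n$. For $s\in[0,1]$ put $A_s=\xi_{s\gamma}a$ and $B_s=\xi_{(1-s)\gamma}b$, and define
$$\rho=AB,\qquad u=-2\varepsilon\log A,\qquad g=\varepsilon\nabla\log\rho,\qquad v=\nabla u+g .$$
Then $\rho_0=p$ and $\rho_1=q$. With $\iint=\int_0^1ds\int_M$, set
$$K=\tfrac12\iint\rho(|v|^2+|g|^2),\qquad Z=\iint\rho|g|^2 .$$
The residual of the step is the linear form
$$\mathcal R(\psi)=\frac1\tau\int\psi(q-p)-\int p\,v_0\cdot\nabla\psi .$$
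We add an index $n$ to these quantities when summing over steps.

**Proposition 3.1.** *One has*
$$\partial_su=\gamma\Delta u-\tfrac\tau2|\nabla u|^2,\qquad \partial_s\rho+\tau\operatorname{div}(\rho v)=0,\tag{3.1}$$
*weakly against $H^1\cap L^\infty$. Moreover,*
$$K=\tfrac12\int p(|v_0|^2-|g_0|^2)+Z=\tfrac12\int p|\nabla u_0|^2+\varepsilon\int\nabla p\cdot\nabla u_0+Z,\tag{3.2}$$
$$\int u_1q-\int u_0p+\varepsilon\big(E(q)-E(p)\big)=\tau K.\tag{3.3}$$
*For $\psi\in\mathcal D$,*
$$\mathcal R(\psi)=\tau\iint(1-s)\rho\big[\nabla^2\psi(v,v)-\nabla^2\psi(g,g)+\varepsilon^2\Delta^2\psi\big].\tag{3.4}$$

*Proof.* The functions $A,B$ are continuous in $s$ with values in $H^1$. They lie between positive constants and belong to $\mathcal S$ for $0<s<1$. This justifies the computations below.

Equations (3.1) follow from $\partial_sA=\gamma\Delta A$ and $\partial_sB=-\gamma\Delta B$. Since $v-g=-2\varepsilon\nabla\log A$ and $v+g=2\varepsilon\nabla\log B$,
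$$\int\rho(|v|^2-|g|^2)=-4\varepsilon^2\int\nabla A\cdot\nabla B .$$
The right-hand side does not depend on $s$, by self-adjointness. This gives (3.2).

By (3.1), $\frac d{ds}\int u\rho=\frac\tau2\int\rho|v-g|^2$ and $\varepsilon\frac d{ds}E(\rho)=\tau\int\rho\,v\cdot g$. Adding these gives (3.3).

Finally, $\rho v=\varepsilon(A\nabla B-B\nabla A)$. Away from the vertices $M$ is flat, so
$$\partial_s(\rho v)=\varepsilon\gamma\big[-\nabla\Delta\rho+2\operatorname{div}(\nabla A\otimes\nabla B+\nabla B\otimes\nabla A)\big].$$
With $m(s)=\int\rho v\cdot\nabla\psi$, we have $\mathcal R(\psi)=\int_0^1m\,ds-m(0)=\int_0^1(1-s)m'\,ds$. This is (3.4). ∎

### 3.2. The Obstruction at a Vertex

For $\ell\in H^1$ put $Y(\ell)=\iint|\nabla u_s-\nabla\ell|^2$. The next proposition uses only the first equation of (3.1), and therefore applies to both energies.

**Proposition 3.2.** *Let $\ell$ range over a family of $H^1$ functions. Assume that $r^{1-\beta}|\nabla\ell|$ converges at a vertex $x_j$, uniformly over the family, to a constant $\alpha(\ell)\in[c,C]$. If $\varepsilon\le\tau^\nu$, then $Y(\ell)\ge c\,\tau^\nu$.*

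*Proof.* Since $\beta\ne1$, there is $\zeta_0\in C_c^\infty(1,2)$ with $\int\zeta_0\,r\,dr=0$ and $\int\zeta_0\,r^{2\beta-1}dr>0$. Put $\zeta=\zeta_0(r/h)$ around $x_j$. Then $\int\zeta=0$, $\|\nabla\zeta\|\le C$ and $\int\zeta|\nabla\ell|^2\ge c\,h^{2\beta}$. On the support of $\zeta$, the $L^2$ norm of $\nabla\ell$ is at most $Ch^\beta$.

Let $m(s)=\int\zeta(u_s-\ell)$. Poincaré's inequality on the annulus gives $|m(s)|\le Ch^2\|\nabla(u_s-\ell)\|$. By (3.1),
$$\tfrac\tau2\int\zeta|\nabla u_s|^2=-m'(s)-\gamma\int\nabla\zeta\cdot\nabla u_s .$$
Multiply by $s(1-s)$, integrate in $s$, and integrate the term $m'$ by parts. We get
$$\tau\big(c\,h^{2\beta}-Ch^\beta\sqrt Y-CY\big)\le Ch^2\sqrt Y+C\gamma\,(h^\beta+\sqrt Y).$$
Divide by $\tau h^{2\beta}=h^{2+\beta}$ and set $y=\sqrt Y/h^\beta$. This yields $c\le C(y+y^2)+C\varepsilon h^{-\beta}(1+y)$. Since $\varepsilon h^{-\beta}\le h^\beta\to0$, the number $y$ is bounded below. ∎

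## 4. Heat Flow

In this section $f=E$, so $pv_0=(1+\varepsilon)\nabla p$. All iterates lie between two positive constants.

For $0<\lambda\le1$, let $\mathcal C_\lambda$ be the set of continuous functions, smooth away from the vertices, such that
$$|\nabla^k\psi|\le\lambda^{-\beta}\min(r,\lambda)^{\beta-k},\qquad 1\le k\le4 .$$
By Proposition A.1, $\ell(t)=\log\bar p(t)$ belongs to $C\mathcal C_1$. At step $n$ we write $\ell=\ell_n=\ell(n\tau)$, and we set
$$Y=Y(\ell),\qquad X=\int p|\nabla u_0-\nabla\ell|^2+Z .$$

### 4.1. Residual Estimates

The interpolating density $\rho$ may concentrate at a vertex. The following proposition controls the residual without any pointwise bound on it.

**Proposition 4.1.** *For each $\delta>0$, and for $\psi\in\mathcal C_1$,*
$$|\mathcal R(\psi)|\le\delta X+C_\delta\,\eta .\tag{4.1}$$
*For $\sqrt\tau\le\lambda\le1$ and $\psi\in\mathcal C_\lambda$,*
$$|\mathcal R(\psi)|\le C\big[X+\lambda^{-\beta}\eta+(\tau/\lambda^2)^\nu+\varepsilon^2\tau\lambda^{-4}\big].\tag{4.2}$$

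*Proof.* We will use Young's inequality in the form
$$(\varepsilon x)^\beta\le\varepsilon+x^{\beta/(1-\beta)}\le\varepsilon+x^\nu,\qquad 0\le x\le1.\tag{4.3}$$

*Step 1: truncation.* Fix a smooth cutoff $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $\psi\in\mathcal C_\lambda$ and $\max(h,\sqrt\gamma)\le R\le\lambda$. Define $\psi_R\in\mathcal D$ by subtracting $\chi(r/R)(\psi-\psi(x_j))$ near each vertex. Then
$$|\nabla^k\psi_R|\le C\lambda^{-\beta}r_1^{\beta-k},\qquad r_1=\max(R,\min(r,\lambda)).$$
The difference $\psi-\psi_R$ is supported in $\{r\le R\}$. Its supremum and the $L^2$ norm of its gradient are both at most $C(R/\lambda)^\beta$. Hence
$$|\mathcal R(\psi-\psi_R)|\le C(R/\lambda)^\beta\big(R^2/\tau+R^\beta+\sqrt X\big).\tag{4.4}$$

*Step 2: weighted mass.* Let $\Lambda\ge1$, to be fixed in Step 4. Put
$$R_*=\Lambda\max(h,\sqrt\gamma),\qquad V=\nabla\ell_{R_*},\qquad D=\iint\rho(|v-V|^2+|g|^2)<\infty .$$
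With a constant independent of $\Lambda$, we have $|V|\le Cr_2^{\beta-1}$, where $r_2=\max(h,\min(r,1))$. In particular $\tau|V|\le Ch$.

Let $\sigma>0$ be a Lipschitz weight with $|\nabla\sigma|\le C\sigma/l$ for some $l\ge h$. By (3.1),
$$\frac d{ds}\int\sigma\rho\le\frac{C\tau}l\int\sigma\rho\,(|V|+|v-V|)\le C\int\sigma\rho+\frac{C\tau^2}{l^2}\|\sigma\|_\infty\int\rho|v-V|^2 .$$
Since $\rho_0\le C$, Gronwall's lemma gives
$$\iint\sigma\rho\le C\int\sigma+C\tau^2l^{-2}\|\sigma\|_\infty D.\tag{4.5}$$

*Step 3: the smooth part.* By (3.4), $|\mathcal R(\psi_R)|\le CQ$, where
$$Q=\tau\iint\rho\big[|\nabla^2\psi_R|\,(|v|^2+|V|^2+|g|^2)+\varepsilon^2|\nabla^4\psi_R|\big].$$
Put $\mu=\tau\lambda^{-\beta}R^{\beta-2}$. Then $Q\le C\mu D+C\iint(\sigma_1+\sigma_2)\rho$, with
$$\sigma_1=\tau\lambda^{-\beta}r_1^{\beta-2}r_2^{2\beta-2},\qquad \sigma_2=\tau\varepsilon^2\lambda^{-\beta}r_1^{\beta-4}.$$
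We apply (4.5) to $\sigma_1$ with $l=h$, and to $\sigma_2$ with $l=R$. The coefficients of $D$ satisfy
$$\tau^2h^{-2}\|\sigma_1\|_\infty\le\mu,\qquad \tau^2R^{-2}\|\sigma_2\|_\infty=\mu\gamma^2R^{-4}\le\mu .$$
Splitting the integrals at $r=R$ and $r=\lambda$, and using $R\ge h$ and $\beta\le\frac23$, we find
$$\int\sigma_1\le C\tau\lambda^{-\beta}\Big(R^{3\beta-2}+\int_R^\lambda r^{3\beta-3}dr\Big)+C\tau\lambda^{-2}\le C(\lambda^{-\beta}\eta+\tau\lambda^{-2}),$$
and $\int\sigma_2\le C\varepsilon^2(\mu+\tau\lambda^{-4})$. Therefore, with $C$ independent of $\Lambda$,
$$Q\le C\big[\mu(D+\varepsilon^2)+\lambda^{-\beta}\eta+\tau\lambda^{-2}+\varepsilon^2\tau\lambda^{-4}\big].\tag{4.6}$$

*Step 4: a bound on $D$.* Take $\psi=\ell$, $\lambda=1$ and $R=R_*$, so that $\mu\le\Lambda^{\beta-2}$. Expand
$$D=2K-2\iint\rho\,v\cdot V+\iint\rho|V|^2 .$$
By (3.2), $2K\le\int p|v_0|^2+2Z$. By (3.1),
$$\iint\rho\,v\cdot V=\int pv_0\cdot V+\mathcal R(\ell_{R_*}),\qquad \iint\rho|V|^2\le\int p|V|^2+CQ .$$
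Thus $D\le\int p|v_0-V|^2+2Z+C\Lambda^{\beta-2}D+C\eta$. Fix $\Lambda$ large enough to absorb the term in $D$. We have $v_0=(1+\varepsilon)\nabla u_0$, and $\|\nabla\ell-V\|^2\le CR_*^{2\beta}\le C\eta$ by (4.3). We conclude that
$$D\le C(X+\eta).\tag{4.7}$$

*Step 5: choice of $R$.* For (4.1), take $\lambda=1$ and $R=\Lambda'\max(h,\sqrt\gamma)$, with $\Lambda'$ large in terms of $\delta$. Then $\mu\le\Lambda'^{\beta-2}$ and $R^{2\beta}+R^{2+\beta}/\tau\le C_\delta\eta$. Now combine (4.4), (4.6) and (4.7).

For (4.2), put $x=\tau/\lambda^2$ and $R=\max(\lambda x^{1/(2-\beta)},\sqrt\gamma)$. This radius is admissible and gives $\mu\le1$. By (4.3), both $(R/\lambda)^{2\beta}$ and $(R/\lambda)^\beta R^2/\tau$ are at most $C(x^\nu+\varepsilon)$. The same three estimates conclude the proof. ∎

### 4.2. Relative Entropy

Sums below run over $1\le n\le N=\lfloor T/\tau\rfloor$.

**Proposition 4.2.** *One has $\sum\tau K_n\le C$ and*
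$$c\sum\tau(X_n+Y_n)\le\sum\tau\mathcal R_n(\ell_n)+C\varepsilon+o(\eta).\tag{4.8}$$
*Consequently, $\sum\tau(X_n+Y_n)\le C\eta$.*

*Proof. Step 1: dissipation.* The function $P_s=e^{u_s}$ lies between $\min p$ and $\max p$. It satisfies $P_0=p$ and
$$\partial_sP=\gamma\Delta P-\tau(\tfrac12+\varepsilon)P|\nabla u|^2.\tag{4.9}$$
The inequality $q\log q-q\ge qu_1-e^{u_1}$ gives
$$E(q)-E(p)\ge\int u_1q-\int u_0p+\int(P_0-P_1).$$
Write $I(P)=\int|\nabla P|^2/P$. From (3.3), (4.9) and (3.2) we obtain
$$(1+\varepsilon)\frac{E(q)-E(p)}\tau\ge K+\frac12\int_0^1I(P_s)\,ds,\qquad K\ge\frac12I(p)+Z.\tag{4.10}$$
Summing gives $\sum\tau(K_n+I(p_n))\le C$.

*Step 2: comparison with the exact flow.* We have $\frac12I(P)=\frac12\int P|\nabla\log P-\nabla\ell|^2+L(P)$, where
$$L(P)=\int\nabla P\cdot\nabla\ell-\tfrac12\int P|\nabla\ell|^2=\int P\big(\tfrac12|\nabla\ell|^2-\partial_t\ell\big).$$
The second expression follows by testing the heat equation against $P/\bar p$. We claim that
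$$\sup_s|L(P_s)-L(p)|\le o(1)\,(Y+\eta).\tag{4.11}$$

Testing (4.9) against $\partial_t\ell\in H^1\cap L^\infty$ bounds its contribution by $C\tau(1+Y)$. For the term $|\nabla\ell|^2$, take $R=h/|\log\tau|$. The part $\chi(r/R)|\nabla\ell|^2$ contributes at most $CR^{2\beta}=o(\eta)$. Test (4.9) against the remaining part, moving the Laplacian onto the test function. Its contribution is at most
$$C\tau R^{2\beta-2}(\varepsilon+Y)+C\tau\Big(1+\int_{R/2}^1r^{4\beta-3}dr\Big).$$
Here $\tau R^{2\beta-2}=h^\beta|\log\tau|^{2-2\beta}\to0$. The last term is $O(\tau)$ if $\beta>\frac12$. Otherwise it is at most $h^{3\beta}$ times a power of $|\log\tau|$. In both cases it is $o(\eta)$, which proves (4.11).

Inserting (4.11) in (4.10) and summing, we get
$$E(p_0)-E(p_N)\ge\sum\tau\big[c(X_n+Y_n)+2L_n(p_n)\big]-C\varepsilon-o(\eta).\tag{4.12}$$

*Step 3: telescoping.* We have $E(p_0)=\int p_0\ell_0$ and $E(p_N)\ge\int p_N\ell_N$. Hence
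$$\begin{aligned}E(p_0)-E(p_N)&\le\sum\Big[\int\ell_n(p_{n-1}-p_n)-\int p_{n-1}(\ell_n-\ell_{n-1})\Big]\\&=\sum\tau\Big[\mathcal R_n(\ell_n)+\int\nabla p_n\cdot\nabla\ell_n-\int p_n\,\partial_t\ell(n\tau)\Big]+O(\tau+\varepsilon).\end{aligned}$$
By the two expressions for $L$, the last two terms in the bracket add up to $2L_n(p_n)$. Comparing with (4.12) gives (4.8). The final assertion follows from (4.1) with $\delta$ small. ∎

### 4.3. Upper Bound in Theorem 2.1

Fix $1\le m\le N$ and a function $\phi$ of mean zero with $\|\nabla\phi\|\le1$. With $\tau'=(1+\varepsilon)\tau$, put
$$\psi_n=(1-\tau'\Delta)^{-k}\xi_\tau\phi,\qquad k=m+1-n .$$
Then $\tau\mathcal R_n(\psi_n)=\int\psi_np_{n-1}-\int\psi_{n+1}p_n$, so that
$$\int\psi_1p_0-\int p_m\,\xi_\tau\phi=\sum_{n=1}^m\tau\mathcal R_n(\psi_n).\tag{4.13}$$

For $x\ge0$, $k\geq1$ and $0\le i\le4$, we have $x^i(1+\tau'x)^{-k}e^{-\tau x}\le C(k\tau)^{-i}$. The spectral theorem and Proposition A.1 give $\psi_n\in C\mathcal C_\lambda$, with $\lambda^2=\min(1,k\tau)$. By (4.2) and Proposition 4.2, the right-hand side of (4.13) is bounded in absolute value by
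$$C\eta+C\sum_{k=1}^m\big[\tau(k\tau)^{-\beta/2}\eta+\tau k^{-\nu}+\varepsilon^2k^{-2}\big]\le C\eta .$$

We now identify the two terms on the left of (4.13). Since $p_0\in\mathcal S$ and
$$\big|(1+\tau'x)^{-m}e^{-\tau x}-e^{-m\tau x}\big|\le C(\tau+\varepsilon)(x+x^2),$$
the first one is $\int\phi\,\bar p_m+O(\eta)$. For the second, $\tau X_m\le C\eta$ gives
$$\Big|\int p_m(\phi-\xi_\tau\phi)\Big|\le\tau\|\nabla p_m\|\le C\tau(1+\sqrt{X_m})\le C\eta .$$
Thus $\|p_m-\bar p_m\|_{-1}\le C\eta$, and (2.3) concludes. ∎

### 4.4. Lower Bound in Theorem 2.1

Let $t\mapsto\psi(t)\in\mathcal S$ be smooth. The sum $\sum\tau\mathcal R_n(\psi(n\tau))$ is linear in the sequence $(p_n)$. By summation by parts and (2.3), replacing $p_n$ by $\bar p_n$ changes it by $O(\mathcal E)$. The heat equation then gives
$$\sum\tau\mathcal R_n(\psi(n\tau))=\varepsilon\int_0^T\!\!\int\bar p\,\Delta\psi+O_\psi(\mathcal E+\tau).\tag{4.14}$$

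*The entropic error.* Since $p_0$ is not constant, $\bar p(T)\ne p_0$. Choose a time-independent $\psi\in\mathcal D$ with
$$\int_0^T\!\!\int\bar p\,\Delta\psi=\int\psi\,(\bar p(T)-p_0)\ne0 .$$
By (3.4) and $\sum\tau K_n\le C$, the left-hand side of (4.14) is $O(\tau)$. Hence
$$\varepsilon\le C(\mathcal E+\tau).\tag{4.15}$$
As $\tau=o(\tau^\nu)$, this proves the lower bound when $\varepsilon\ge\tau^\nu$.

*The corner error.* Suppose that $\varepsilon\le\tau^\nu$. By Proposition A.1, the functions $\ell(t)$ satisfy the assumptions of Proposition 3.2 on a time interval of positive length. So $\sum\tau Y_n\ge c\tau^\nu$, and (4.8) yields
$$c\,\tau^\nu\le\sum\tau\mathcal R_n(\ell_n)+C\varepsilon.\tag{4.16}$$

The function $\ell(t)$ need not belong to $\mathcal S$, so we correct it before using (4.14). Near each vertex put $y=\bar p/\bar p(x_j)$ and
$$\phi=\chi(r/\delta)\,(\log y-y+1).$$
Since $\log y-y+1$ vanishes to second order at $y=1$, we have $|\nabla^k\phi|\le Cr^{2\beta-k}$ on $\{r\le\delta\}$. Thus $\phi\in C\delta^\beta\mathcal C_1$. By Propositions 4.1 and 4.2, it contributes at most $C\delta^\beta\tau^\nu$ to the sum in (4.16). Fix $\delta$ small enough to absorb this contribution.

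Near each vertex, $\psi=\ell-\phi$ is an affine function of $\bar p$ with coefficients smooth in time. It is therefore a smooth curve in $\mathcal S$. Combining (4.14), (4.15) and (4.16) gives $\tau^\nu\le C(\mathcal E+\tau)$, which completes the proof. ∎

## 5. Crowd Motion Model

### 5.1. An Explicit Flow Around a Corner

Let $(r,\theta)$ be polar coordinates at a vertex of angle $\Theta>3\pi$. The function $S=r^\beta\cos\beta\theta$ is weakly harmonic there, including across the vertex. Let $\chi_k$ be a smooth radial cutoff around this vertex, equal to $1$ for $r\le k$, to $0$ for $r\ge k+1$, and strictly decreasing in between. Define
$$\ell=\chi_6S,\qquad \bar z=\chi_1(S+2)\ge0,\qquad w=\ell-\bar z,\qquad p_0=\tfrac12(1+\chi_3).$$
Both $w$ and $p_0$ belong to $\mathcal D$. On the open set $U=\{p_0<3/4\}$ we have $\ell=w$, and $\Delta\ell\in C_c^\infty(U)$.

Solve $\partial_t\bar p=\operatorname{div}(\bar p\nabla\ell)$ by characteristics away from the vertex, keeping $\bar p=1$ near it. The field $\nabla\ell$ is divergence free on $\{r<6\}$. For small $T$, the solution is therefore smooth and satisfies
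$$\tfrac14\le\bar p\le1,\qquad \bar p=1\ \text{ on }\{r\le2\},\qquad \bar p\le\tfrac78\ \text{ on }U .$$
Hence $(\bar p,\bar z)$ solves (2.2).

The datum $p_0$ is not harmonic on $U\cap\{r<5\}$. After reducing $T$, we can thus fix $\psi\in C_c^\infty(U\cap\{r<5\})$ with $\int_0^T\!\int\bar p\,\Delta\psi\ne0$.

For uniqueness, let $(p,z)$ be another solution and let $-\Delta\phi=p-\bar p$. Since $(p-\bar p)(z-\bar z)\ge0$ and $\nabla w$ vanishes near the vertices,
$$\frac d{dt}\frac{\|\nabla\phi\|^2}2\le\int\Delta\phi\,\nabla w\cdot\nabla\phi=\int\Big(\frac{\Delta w}2|\nabla\phi|^2-\nabla^2w(\nabla\phi,\nabla\phi)\Big)\le C\|\nabla\phi\|^2 .$$
Gronwall's lemma gives $p=\bar p$.

### 5.2. Proof of Theorem 2.2

*Step 1: dissipation.* Consider one step, with $u_0=w+z$. For $C$ large, the function
$$\underline u_s=w-\tfrac{s\tau}2|\nabla w|^2-Cs\tau(\tau+\varepsilon)$$
is a subsolution of the first equation in (3.1). Then $e^{-\underline u/2\varepsilon}$ is a supersolution of the heat equation solved by $A$, and it dominates $A$ at $s=0$. Hence $u_1\ge\underline u_1$.

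Since $z(1-p)=0$ and $q\le1$,
$$\begin{aligned}\int u_1q-\int u_0p&=\int(u_1-u_0)-\int u_1(1-q)+\int w(1-p)\\&\le-\frac\tau2\iint|\nabla u|^2+\int w(q-p)+\frac\tau2\int(1-q)|\nabla w|^2+C\tau(\tau+\varepsilon).\end{aligned}\tag{5.1}$$
Almost everywhere, $\nabla p\cdot\nabla z=0$ and $(1-p)\nabla z=0$. So (3.2) gives
$$K\ge\tfrac12\|\nabla u_0\|^2-\tfrac12\int(1-p)|\nabla w|^2-C\varepsilon.\tag{5.2}$$

Put $G=\frac12\|\nabla u_0\|^2+\frac12\iint|\nabla u|^2$. The entropies $E(p_n)$ are bounded. Summing (3.3), (5.1) and (5.2) therefore yields $\sum\tau(K_n+G_n)\le C$, and
$$\sum\tau G_n\le\int w(p_0-p_N)+\sum\tau\int\Big(1-\frac{p_n+p_{n-1}}2\Big)|\nabla w|^2+C(\tau+\varepsilon).$$
Replacing $p_n$ by $\bar p_n$ on the right costs $O(\mathcal E)$, by (2.3). Since $\int\nabla\bar z\cdot\nabla\ell=0$, and $\ell=w$ where $\bar p<1$, the exact flow satisfies
$$-\frac d{dt}\int w\bar p+\int(1-\bar p)|\nabla w|^2=\int\nabla w\cdot\nabla\ell=\|\nabla\ell\|^2 .$$
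We obtain
$$\sum\tau\big(G_n-\|\nabla\ell\|^2\big)\le C(\mathcal E+\tau+\varepsilon).\tag{5.3}$$

*Step 2: the pressure on $U$.* The relation $z_n(1-p_n)=0$ gives
$$\tfrac18\int_Uz_n\le\int z_n(1-\bar p_n)=\int z_n(p_n-\bar p_n)\le C\mathcal E\,\|\nabla z_n\| .$$
Since $\sum\tau G_n\le C$, it follows that
$$\sum\tau\int_Uz_n\le C\mathcal E.\tag{5.4}$$

*Step 3: the corner error.* For every $s$,
$$\|\nabla u_s\|^2-\|\nabla\ell\|^2=\|\nabla(u_s-\ell)\|^2-2\int(u_s-\ell)\Delta\ell .$$
On the support of $\Delta\ell$ we have $u_0-\ell=z$. By (3.1), $|\int(u_s-u_0)\Delta\ell|\le C\tau(1+G)$. Therefore (5.3) and (5.4) give $\sum\tau Y_n(\ell)\le C(\mathcal E+\tau+\varepsilon)$.

Near the vertex $|\nabla\ell|=\beta r^{\beta-1}$, so Proposition 3.2 applies when $\varepsilon\le\tau^\nu$. It yields
$$\tau^\nu\le C(\mathcal E+\tau+\varepsilon).\tag{5.5}$$
This inequality is trivial when $\varepsilon>\tau^\nu$.

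*Step 4: the entropic error.* For the function $\psi$ fixed in Section 5.1,
$$\mathcal R_n(\psi)=\frac1\tau\int\psi(p_{n-1}-p_n)-\int p_n\nabla w\cdot\nabla\psi+\int z_n\Delta\psi+\varepsilon\int p_n\Delta\psi .$$
Multiply by $\tau$ and sum. The left-hand side is $O(\tau)$, by (3.4). The first two terms on the right give $O(\mathcal E+\tau)$, by the equation for $\bar p$. The third gives $O(\mathcal E)$, by (5.4). The fourth gives $\varepsilon\int_0^T\!\int\bar p\,\Delta\psi+O(\mathcal E+\tau)$.

Hence $\varepsilon\le C(\mathcal E+\tau)$. With (5.5), this gives $\tau^\nu+\varepsilon\le C(\mathcal E+\tau)$, and the theorem follows because $\nu<1$. ∎

## Discussion and Conclusion

On a convex domain, the scheme of [17] inherits the first-order accuracy of the JKO scheme as $\gamma\to0$. Beyond the angle $3\pi/2$, no choice of $\gamma\in[0,\tau]$ achieves this. In a room with a slit wall, reaching a small error $\delta$ in our examples requires $\tau\lesssim\delta^{3/2}$ and $\gamma\lesssim\delta^{5/2}$. For the heat equation, values of these two orders also suffice.

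The results concern a fixed domain and the exact heat kernel. We have not treated spatial discretization, the finitely many resolvent steps used in the experiments of [17], or the geodesic Gibbs kernel with $\gamma>0$. For crowd motion we prove only a lower bound. We do not know whether the logarithm is needed when $\omega\le3\pi/2$.

## Appendix A. Regularity Near the Vertices

The following is a scaled form of standard corner estimates [11].

**Proposition A.1.** *Let $0<\lambda\le1$, and let $\psi\in\mathcal S$ satisfy $\|\nabla\Delta^i\psi\|\le\lambda^{-2i}$ for $0\le i\le4$. Then $\psi\in C\mathcal C_\lambda$, where $C$ depends only on $M$.*

*If $\Theta_j=\Theta>3\pi$, then $r^{1-\beta}|\nabla\psi|$ converges at $x_j$, uniformly for $\psi$ in bounded subsets of $\mathcal S$. The limit $\alpha_j$ is a continuous seminorm on $\mathcal S$.*

*Proof.* Dilate lengths by $1/\lambda$. The Dirichlet integral is unchanged, so now $\|\nabla\Delta^i\psi\|\le1$ for $0\le i\le4$. Integration by parts gives $\|\Delta^i\psi\|\le1$ for $1\le i\le4$. Local boundedness for elliptic equations, applied in bi-Lipschitz charts, then bounds $\Delta\psi$, $\Delta^2\psi$ and $\Delta^3\psi$ uniformly.

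On a flat disc $B$ of radius $t\le1$, interior estimates give, at its center,
$$t^k|\nabla^k\psi|\le C\Big(t^{-1}\inf_{c'\in\mathbb R}\|\psi-c'\|_{L^2(B)}+t^2\Big),\qquad 1\le k\le4.\tag{A.1}$$
With Poincaré's inequality, this bounds the derivatives on $\{r\ge\frac12\}$.

Near $x_j$, put $\beta_j=2\pi/\Theta_j\ge\beta$ and use the conformal coordinate $y=r^{\beta_j}e^{\mathrm i\beta_j\theta}$. By conformal invariance of the Dirichlet integral, the equation
$$\Delta_y\psi=\beta_j^{-2}|y|^{2/\beta_j-2}\Delta\psi$$
holds weakly across $y=0$.

If $\beta_j\le1$, the right-hand side is bounded, so $\psi$ is of class $C^{1,1/2}$ in $y$. If $\beta_j>1$, it lies in $L^m$ with $m=2\beta_j/(2\beta_j-1)$, so $\psi\in W^{2,m}\subset C^{0,1/\beta_j}$ in $y$. In both cases $|\psi-\psi(x_j)|\le Cr^\beta$. Applying (A.1) with $t=cr$ gives $|\nabla^k\psi|\le Cr^{\beta-k}$. Undoing the dilation proves the first assertion.

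If $\beta_j=\beta$, then $r^{1-\beta}|\nabla\psi|=\beta|\nabla_y\psi|$. The $C^{1,1/2}$ bound proves the second assertion, with $\alpha_j(\psi)=\beta|\nabla_y\psi(0)|$. ∎

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

[2] L. Ambrosio, N. Gigli, and G. Savaré. Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below. *Invent. Math.*, 195, 2014.

[3] A. Baradat and S. Cherf. A convergence rate for the entropic JKO scheme. arXiv:2604.08283, 2026.

[4] A. Baradat, A. Hraivoronska, and F. Santambrogio. Using Sinkhorn in the JKO scheme adds linear diffusion. arXiv:2502.12666, 2025.

[5] Y. Brenier. Convergence of the Vlasov–Poisson system to the incompressible Euler equations. *Comm. Partial Differential Equations*, 25, 2000.

[6] G. Carlier, V. Duval, G. Peyré, and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*, 49, 2017.

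[7] J.-B. Casteras, M. Flaim, and L. Monsaingeon. Entropy and Fisher information in non-convex domains: one chain to rule them all. arXiv:2512.05826, 2025.

[8] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced transport problems. arXiv:1607.05816, 2016.

[9] G. Conforti. A second order equation for Schrödinger bridges with applications to the hot gas experiment and entropic transportation cost. *Probab. Theory Related Fields*, 174, 2019.

[10] D. Cordero-Erausquin, R. J. McCann, and M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 146, 2001.

[11] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[12] R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29, 1998.

[13] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 34, 2014.

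[14] J. Lierl and K.-T. Sturm. Neumann heat flow and gradient flow for the entropy on non-convex domains. arXiv:1704.04164, 2017.

[15] B. Maury, A. Roudneff-Chupin, and F. Santambrogio. A macroscopic crowd motion model of gradient flow type. *Math. Models Methods Appl. Sci.*, 20, 2010.

[16] J. R. Norris. Heat kernel asymptotics and the distance function in Lipschitz Riemannian manifolds. *Acta Math.*, 179, 1997.

[17] G. Peyré. Entropic Wasserstein gradient flows. arXiv:1502.06216, 2015.

[18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. arXiv:1104.4631, 2011.

[19] J. Solomon, F. de Goes, G. Peyré, M. Cuturi, A. Butscher, A. Nguyen, T. Du, and L. Guibas. Convolutional Wasserstein distances: efficient optimal transportation on geometric domains. *ACM Trans. Graph.*, 34, 2015.

[20] L. B. Wahlbin. On the sharpness of certain local estimates for $\mathring H^1$ projections into finite element spaces: influence of a reentrant corner. *Math. Comp.*, 42, 1984.
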